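# A speed limit for rafts of scallops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scallop cannot swim in a Stokes fluid, but two scallops beating side by side can. We ask how much better a whole raft of them can do. We consider $N$ coplanar, almost open scallops with links of length $L$ and radius $a$, whose gaps and deflections are of order $h=L(a/L)^\lambda$, with $0<\lambda<1$. From the three-dimensional Stokes equations we derive the displacement produced by a collision-free stroke as $a\to0$ with $N$ fixed. The leading motion is perpendicular to the links and is governed by the matrix of Hilbert's inequality. In this limit the mean speed is at most $E/(8\pi\mu S)$, where $\mu$ is the viscosity, $E$ is the energy spent per stroke, and $S$ is $2LN$ times the smallest gap. This is exactly the speed of Taylor's waving sheet. A pair achieves at best the fraction $\pi^{-1}\sqrt{(1-\lambda)/(1+\lambda)}$ of it. Large rafts come arbitrarily close to it, with strokes that restore their formation exactly. For small uniform waves on an equally spaced raft, the best phase lag between neighbors, which is $\pi/2$ for a pair, behaves like $\sqrt{2/N}$.

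## I. Introduction

In the absence of inertia, a body with a single hinge retraces its own path, however the hinge is operated [1]. The obstruction disappears when several such bodies share the same fluid. Lauga and Bartolo [2] and Alexander and Yeomans [3] showed this for distant dumb-bells. Zoppello, Morandotti, and Bloomfield-Gadêlha [4] treated two almost open scallops whose distance $h$ satisfies $a\ll h\ll L$. Taking the distance to be constant in the interaction law, they found a displacement along the links, of fourth order in the amplitude and largest for the phase lag $\pi/2$. Pairs of three-link swimmers were later studied in [5].

The interaction law used in [4] comes from the formal asymptotics of Man, Koens, and Lauga [6]; see also [7]. Rigorous results are available for a single filament [8] and for filaments at distances independent of $a$, which decouple at leading order [9]. They do not cover the regime of [4], where the coupling survives in the limit and, as we shall see, swimming appears only at the next order. On the side of optimization, the ratio of speed to energy per stroke goes back to Shapere and Wilczek [10], and for small strokes it leads to an eigenvalue problem [10, 11]. For a single swimmer with many links, the optimal small strokes approach traveling waves [12].

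In this work we ask how fast $N$ scallops lying side by side can swim for a given energy. We first expand the power dissipated by the Stokes flow to second order in $1/\ln(L/a)$ and deduce the displacement per stroke (Theorems 3 and 4). The term responsible for the motion is the variation of the gap, which is discarded in [4]. It makes a pair swim broadside, at second order in the amplitude (Theorem 5). We then use Hilbert's inequality to show that no raft in this regime outperforms Taylor's sheet [13], even when the deflections are comparable to the gaps (Theorem 6). The bound is sharp for large rafts (Theorem 7). Finally, we find the asymptotically best phase lag for small uniform waves (Theorem 8). In all these statements the limit $a\to0$ is taken first, with $N$ fixed.

## II. The model

We use units in which $L=\mu=1$, fix $N\ge2$ and $\lambda\in(0,1)$, and set
$$h=a^\lambda,\qquad \ell=\ln(1/a).$$
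Thus $\lambda$ is the interaction parameter of [4]. The state is $z=(x,p,r,q)\in\mathbb R^{4N}$. With $\theta_i^\pm=h(r_i\pm q_i)$, the centerline of the $i$-th scallop is
$$\gamma_i(s)=h\,(x_i,\,p_i-q_i/2,\,0)+s\,(\cos\theta_i^\pm,\,\sin\theta_i^\pm,\,0),\qquad \pm s\in[0,1].$$
The triple $(x_i,p_i,r_i)$ gives its position, and its opening angle is $\pi-2hq_i$. We have $\gamma_i(s)=(s+hx_i,\,hy_i(s),\,0)+O(h^2)$, where
$$y_i(s)=p_i+r_is+q_i\chi(s),\qquad \chi(s)=|s|-\tfrac12 .$$
The functions $1,s,\chi$ are orthogonal in $L^2(-1,1)$, with squared norms $2,\frac23,\frac16$.

The links are the closed $a$-neighborhoods in $\mathbb R^3$ of the *axes* $\gamma_i([3a,1])$ and $\gamma_i([-1,-3a])$, and $B$ denotes their union. They are rigid, and the hinges joining them exert no drag. A state is *ordered* if $y_1<\dots<y_N$ on $[-1,1]$. In this section $z$ ranges over a compact set of ordered states, $|\dot z|\le1$, and $a$ is small. Constants may depend on this set, on $N$, and on $\lambda$, but not on $a$. Distinct axes are at least $5a$ apart, and
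$$|\gamma_i(s)-\gamma_j(s')|\ge C^{-1}(|s-s'|+h)\qquad(i\ne j).\tag{1}$$

Let $hw$ be the velocity field on $B$ generated by $\dot z$. At a point of $B$ whose nearest axis point is $\gamma_i(s)$,
$$w=v_i(s)+O(h),\qquad v_i(s)=(\dot x_i,\dot y_i(s),0).\tag{2}$$
Let $\mathcal H$ be the space of divergence-free fields in $L^6(\mathbb R^3)$ with square-integrable gradient, and put
$$D(W)=\min\Big\{\int_{\mathbb R^3}|\nabla\varphi|^2:\ \varphi\in\mathcal H,\ \varphi=W\text{ on }B\Big\}.$$
For $W=w$ the minimizer is the no-slip Stokes flow, so the dissipated power is the quadratic form $P(z,\dot z)=h^2D(w)$.

### A. A trial flow

Let $\Lambda$ be the $N\times N$ matrix with $1$ on the diagonal and $\lambda$ elsewhere, let $A=\operatorname{diag}(2,1,1)$, and define
$$f_i=A^{-1}(\Lambda^{-1}v)_i .$$
Let $d(s)$ be the distance from $s$ to $\{-1,0,1\}$, and let $\psi=\min\{1,(d/h-1)_+\}$. Denote by $\nu_{j,s}$ the uniform probability measure on the circle of radius $a$ centered at $\gamma_j(s)$ and normal to the link. We set
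$$F=\sum_j\int_{-1}^1\psi f_j\,\nu_{j,s}\,ds,\qquad u=G*F,\qquad G(X)=\frac12\Big(\frac I{|X|}+\frac{X\otimes X}{|X|^3}\Big).$$
The force $F$ has a bounded density on $\partial B$, and $G$ is $4\pi$ times the Stokeslet. Hence $u\in\mathcal H$ and
$$\int\nabla u:\nabla\varphi=4\pi\langle F,\varphi\rangle\qquad\text{for all }\varphi\in\mathcal H.\tag{3}$$

**Lemma 1.** *On $B$, the field $u$ is bounded by $C\ell$ and has Lipschitz constant at most $C\ell/h$. If $X\in B$ has nearest axis point $\gamma_i(s)$ and $d(s)\ge\sqrt h$, then*
$$u(X)=\ell\,v_i(s)+(Kf)_i(s)-\sum_{j\ne i}\ln|y_i(s)-y_j(s)|\,Af_j(s)+O(1/\ell).\tag{4}$$
*The linear operator $K$ is independent of $z$ and $a$, does not mix Cartesian components, and satisfies $|Kf|\le C\ln(1/d)$.*

*Proof.* For $n\perp e_1$ with $0<|n|\le T$, direct integration gives
$$\int_{-T}^TG(te_1+n)\,dt=A\ln\frac{2T}{|n|}-e_1\otimes e_1+\frac{n\otimes n}{|n|^2}+O\Big(\frac{|n|^2}{T^2}\Big).\tag{5}$$
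Identify the normal plane with $\mathbb C$, and let $n=Z-Y$, where $|Z|<a$ and $Y$ is uniformly distributed on $|Y|=a$. The mean of $\ln|n|$ is $\ln a$. The mean of $n/\bar n=Y(Z-Y)/(\bar ZY-a^2)$ is zero by the mean value property, so the mean of $n\otimes n/|n|^2$ is half the normal projection. The mean of (5) is therefore
$$A\ln(2T/a)+\operatorname{diag}(-1,\tfrac12,\tfrac12)+O(a^2/T^2).\tag{6}$$
Its main part does not depend on $Z$. Letting $T\to\infty$, we see that the integral of $\nabla G$ over an infinite cylindrical surface vanishes at all interior points.

*The bounds.* Let $X$ be interior to a link, with nearest axis point $\gamma_i(s)$. By (1) and the choice of $\psi$, a loaded circle with parameter $s'$ on any other link is at distance at least $C^{-1}(|s-s'|+h)$ from $X$. These links contribute $O(\ell)$ to $u$ and $O(1/h)$ to $\nabla u$.

The link containing $X$ contributes to $u$ at most $C\iint|X-X'|^{-1}d\nu_{i,s'}(X')\,ds'\le C\ell$. For the gradient, extend its density $\psi f_i$ by zero to the infinite cylinder. By the observation above, we may subtract the value of the density at the axial coordinate of $X$. The difference is at most $C\min\{1,|X-X'|/h\}$ and $|\nabla G|\le C|X-X'|^{-2}$, so the contribution is $O(\ell/h)$.

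Links are convex, so this proves the Lipschitz bound on each of them. Two points of different links are either at least $h/C$ apart, and then the bound on $|u|$ suffices, or they lie in a ball around a hinge whose radius is a small multiple of $h$. In that ball the estimate $|\nabla u|\le C/h$ holds as for the other links.

*The expansion.* We may take $X=\gamma_i(s)$, at a cost $O(\ell a/h)$. Put $T=\sqrt h/2$, and split the integral over scallop $j$ at $|s'-s|=T$.

For $|s'-s|>T$ the kernel is $A/(2|s-s'|)+O(h/|s-s'|^2)$, and removing $\psi$ costs $O(h/T)$. Up to $O(\sqrt h)$, this part equals
$$A\Big[\int_{-1}^1\frac{f_j(s')-f_j(s)}{2|s-s'|}\,ds'+f_j(s)\ln\big(2\sqrt{1-s^2}\big)\Big]-Af_j(s)\ln(2T).\tag{7}$$

For $|s'-s|\le T$ we remain on one link, $\psi=1$, and replacing $f_j(s')$ by $f_j(s)$ costs $O(T)$. If $j=i$, we use (6). If $j\neq i$, we shrink the circles to their centers, at a cost $O(a/h)$. The perpendicular from $X$ to that axis has its foot at $s+O(h)$, length $h|y_i-y_j|(1+O(h))$, and direction $\pm e_2+O(h)$. Thus (5) gives
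$$\Big[A\ln\frac{2T}{h|y_i-y_j|}+\operatorname{diag}(-1,1,0)\Big]f_j(s)+O(\sqrt h).$$
In both cases the inclination of the link adds an error $O(h\ell)$.

On summing, $\ln(2T)$ cancels, and the terms containing $\ln a$ and $\ln h$ add up to $\ell A(\Lambda f)_i=\ell v_i$. The brackets in (7) and the constant diagonal matrices define $K$. All errors are bounded by positive powers of $a$. ∎

### B. The dissipated power

We now show that the mismatch between $u$ and $\ell w$ carries little energy. As in [9], we need to solve the divergence equation uniformly in $a$. A bounded domain is a *John domain* with constant $J$ if each of its points can be joined to a fixed center by a path along which the distance to the boundary is at least $1/J$ times the length already covered. On such a domain, every $k\in L^2$ with zero mean is the divergence of some $\varphi\in H^1_0$ with $\|\nabla\varphi\|_2\le C(J)\|k\|_2$ [14].

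**Lemma 2.** $D(\ell w-u)\le C/\ell$.

*Proof.* Let $W=\ell w-u$ on $B$. The two rigid velocity fields of a scallop agree at its hinge, so $w$ has a bounded Lipschitz constant on each scallop. By (1), (2), and Lemma 1, $W$ has Lipschitz constant at most $C\ell/h$ on $B$, and
$$|W|\le C\,\Gamma(s),\qquad \Gamma(s)=-\ln\max\{d(s),\sqrt h\}.$$
Extend each component of $W$ to $\mathbb R^3$ with the same Lipschitz constant.

Let $\rho$ be the distance to the axes, and let $R=\sqrt{ah}$. Since $\ell R/h\to0$, the bound $|W|\le C\Gamma$ persists on $\{\rho\le R\}$. Let $\zeta$ be $\ln(R/\rho)/\ln(R/a)$, truncated to $[0,1]$. As $\ln(R/a)=(1-\lambda)\ell/2$,
$$\int|\nabla(\zeta W)|^2\le C\frac{\ell^2R^2}{h^2}+\frac C{\ell^2}\Big(\int_{-1}^1\Gamma^2ds\int_a^R\frac{d\rho}\rho+\ell^2R\Big)\le\frac C\ell .$$
The term $\ell^2R$ accounts for the half-balls at the ends of the axes.

It remains to correct the divergence. The domain $\mathcal O=(-3,3)^3\setminus B$ has a bounded John constant. Indeed, from a point of $[-2,2]^3$, first move straight away from the nearest axis until $\rho\ge2a$; meanwhile the other axes stay at distance at least $3a$. Then move vertically away from the plane of the raft until $|X_3|=2$; here the distance to $B$ is at least $\max\{a,|X_3|/2\}$. All remaining paths can be drawn in the fixed shell $(-3,3)^3\setminus[-\frac32,\frac32]^3$.

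The function $\operatorname{div}(\zeta W)$ vanishes inside $B$, so it has zero mean on $\mathcal O$. Subtracting from $\zeta W$ the corresponding $\varphi\in H^1_0(\mathcal O)$ gives a competitor for $D(W)$ with energy $O(1/\ell)$. ∎

If $\varphi\in\mathcal H$ equals $\ell w$ on $B$, then (3) gives
$$\|\nabla\varphi\|_2^2=8\pi\ell\langle F,w\rangle-4\pi\langle F,u\rangle+\|\nabla(\varphi-u)\|_2^2.$$
We minimize over $\varphi$ and bound the last term by Lemma 2. The two pairings are evaluated by (2) and (4), the region $d<\sqrt h$ contributing $O(\ell\sqrt h)$. This proves the following theorem.

**Theorem 3 (Power).** *Uniformly on compact sets of ordered states,*
$$\frac{\ell P}{4\pi h^2}=\sum_i\int_{-1}^1 f_i\cdot v_i\,ds+\frac1\ell\int_{-1}^1\Big(\sum_{i\ne j}\ln|y_i-y_j|\,f_i\cdot Af_j-\sum_if_i\cdot(Kf)_i\Big)ds+O\Big(\frac{|\dot z|^2}{\ell^2}\Big).\tag{8}$$

## III. The equations of motion

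The forces and torques on the scallops vanish exactly when $(\dot x,\dot p,\dot r)$ minimizes $P$ for the given $\dot q$. This is a driftless control system, whose coefficients are smooth while the links are disjoint (see [9, Sec. 2.7]). By uniqueness and reflection in the plane $X_1=0$, a solution starting with $x=r=0$ keeps this property.

A *stroke* consists of an initial position $(x^\circ,p^\circ,r^\circ)$ and a nonconstant, Lipschitz, $2\pi$-periodic map $q(t)$, such that $(x^\circ,p^\circ,r^\circ,q(t))$ is ordered for all $t$. It is convenient to introduce
$$\xi=(1-\lambda)\Lambda^{-1}q,\qquad \eta_j(s,t)=p_j^\circ+r_j^\circ s+\chi(s)\xi_j(t),\qquad \ell_*=(1-\lambda)\ell,$$
and the norm
$$\|\xi\|^2=\sum_j|\xi_j|^2+\beta\Big|\sum_j\xi_j\Big|^2,\qquad\beta=\frac\lambda{1-\lambda}.$$
Since $q_i=\xi_i+\beta\sum_j\xi_j$, the differences $\eta_i-\eta_j$ equal $y_i-y_j$ evaluated at the initial position and the current shape.

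**Theorem 4 (Displacement).** *For small $a$, a stroke is completed without collisions and produces*
$$\Delta x_i=O(\ell^{-2}),\qquad(\Delta p_i,\Delta r_i)=\frac{(U_i,\Omega_i)}{\ell_*}+O(\ell^{-2}),$$
*where*
$$(U_i,\Omega_i)=-\frac12\sum_{j\ne i}\int_{-1}^1(1,3s)\Big(\oint\ln|\eta_i-\eta_j|\,d\eta_j\Big)ds\tag{9}$$
*and the loop integral is taken in time. The energy dissipated during the stroke is*
$$E=\frac{2\pi h^2}{3\ell_*}\Big(\int_0^{2\pi}\|\dot\xi\|^2dt+O(1/\ell)\Big).\tag{10}$$
*The errors are uniform over strokes with bounded Lipschitz constants that lie in a compact set of ordered states.*

*Proof.* The remainder in (8) is a quadratic form in $\dot z$, so its coefficients are $O(\ell^{-2})$. The leading term is
$$\dot x\cdot\Lambda^{-1}\dot x+2\,\dot p\cdot\Lambda^{-1}\dot p+\tfrac23\,\dot r\cdot\Lambda^{-1}\dot r+\tfrac16\,\dot q\cdot\Lambda^{-1}\dot q .$$
It is positive definite and does not couple $\dot q$ to the other velocities. Hence $(\dot x,\dot p,\dot r)=O(1/\ell)$. The position thus stays within $O(1/\ell)$ of its initial value, the state remains ordered, and (10) follows.

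Now differentiate (8) with respect to the components of $\Lambda^{-1}\dot x$, $\Lambda^{-1}\dot p$, and $\Lambda^{-1}\dot r$. In the resulting terms of order $1/\ell$ we may replace $f_j$ by $\chi\,(\Lambda^{-1}\dot q)_je_2$. Since $K$ does not mix components, we obtain $\dot x=O(\ell^{-2})$ and
$$(\dot p_i,\dot r_i)=-\frac1{2\ell_*}\sum_{j\ne i}\int_{-1}^1(1,3s)\ln|y_i-y_j|\,\chi\,\dot\xi_j\,ds+\frac{K_i\dot q}{\ell}+O(\ell^{-2}),$$
with constant matrices $K_i$. The term $K_i\dot q$ integrates to zero over a period. Freezing the position in the logarithm costs $O(\ell^{-2})$ and gives (9). ∎

We shall also need (9) for small strokes. For $\eta\in\mathbb R^N$ with distinct entries, let $H(\eta)$ be the antisymmetric matrix
$$H_{ij}=\frac1{\eta_i-\eta_j}\quad(i\ne j),\qquad H_{ii}=0 .$$
Take $x^\circ=r^\circ=0$ and a finite sum
$$\xi(t)=\varepsilon\sum_{k\ge1}k^{-1/2}\operatorname{Re}\big(c^{(k)}e^{\mathrm ikt}\big),\qquad c^{(k)}\in\mathbb C^N.\tag{11}$$
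Expanding the logarithm and using $\int\chi^2=1/6$, we find
$$U=-\frac{\pi\varepsilon^2}{12}\sum_kb(c^{(k)})+O(\varepsilon^3),\qquad b_i(c)=\sum_jH_{ij}(p^\circ)\operatorname{Im}(c_i\bar c_j).\tag{12}$$

## IV. Broadside swimming of a pair

Let $N=2$. Since $\oint\ln|\eta_2-\eta_1|\,d(\eta_2-\eta_1)=0$, formula (9) gives $U_1=U_2$ and $\Omega_1=\Omega_2$ for every stroke. To leading order, the relative position of two scallops thus obeys a scallop theorem of its own.

Consider the sinusoidal stroke of [4], started from a symmetric position:
$$x^\circ=r^\circ=0,\qquad p^\circ=(0,1),\qquad q_{1,2}(t)=\varepsilon\sin(t\mp\phi/2),\qquad 0<\phi<\pi.\tag{13}$$
With $m=\varepsilon\sin(\phi/2)$ we have $\eta_2-\eta_1=1+2m\chi\cos t$, so we require $0<m<1$. In (9) we may replace $\eta_j$ in the differential by $(\eta_1+\eta_2)/2$, whose variable part is $\frac{1-\lambda}{1+\lambda}\varepsilon\chi\cos(\phi/2)\sin t$. The identity $\int_0^{2\pi}\ln(1+k\cos t)\cos t\,dt=2\pi(1-\sqrt{1-k^2})/k$ then yields
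$$U_i=-\frac\pi2\,\frac{1-\lambda}{1+\lambda}\cot\frac\phi2\;\Theta(m),\qquad\Theta(m)=\int_{-1}^1\big(1-\sqrt{1-m^2\tau^2}\big)\,d\tau .$$

For this stroke the formation is restored exactly, by the symmetry argument of [2]. Translation invariance shows that $p_2-p_1$ solves a scalar differential equation. Reflection in the plane $X_2=0$, exchange of the scallops, and the reversal $t\mapsto2\pi-t$ together preserve the controls. Hence $(p_2-p_1)(2\pi-t)$ solves the same equation. The two solutions agree at $t=\pi$, and therefore at $t=0$. Restoring units, we have the following theorem.

**Theorem 5 (Pair).** *For $0<m<1$ and small $a$, each repetition of the stroke (13) translates the pair rigidly in the direction $e_2$, by*
$$-\frac{\pi h\cot(\phi/2)\,\Theta(m)}{2\ln\big(L^2/(ah)\big)}+O(h\ell^{-2}).\tag{14}$$

Since $\Theta(m)=m^2/3+O(m^4)$, the leading term is proportional to $\varepsilon^2\sin\phi$ for small $\varepsilon$. The lag $\pi/2$ found in [4] is therefore optimal for small strokes in the Stokes flow too, but the direction and size of the motion are different. In the present scaling the constant-gap model gives a displacement $O(h^4)$ along the links, whereas (14) is of order $h/\ell$ across them.

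## V. The speed limit

Taylor's sheet, with small amplitude $b$, wavenumber $k$, and angular frequency $\sigma$, swims at speed $V=\sigma kb^2/2$ and dissipates the power $\mu\sigma^2kb^2$ per unit area on each side [13]. If $E$ is the energy spent in one period by a portion of area $S$, then $V=E/(8\pi\mu S)$, whatever the wave.

For a raft, let $V$ be the length of the net displacement of its barycenter divided by the period. Let $h_{\min}$ be the smallest distance between different centerlines during the stroke. We allot a strip of this width to each scallop and define the *efficiency*
$$\mathcal E=\frac{8\pi\mu SV}E,\qquad S=2LNh_{\min}.$$
It does not depend on the period, and the corresponding ratio for Taylor's sheet is $1$. Put $g=\min_{i,s,t}(\eta_{i+1}-\eta_i)$. Then $h_{\min}=h(g+O(1/\ell))$, and Theorem 4 gives
$$\mathcal E=\mathcal E_0+O(1/\ell),\qquad\mathcal E_0=\frac{12\,g\,|\sum_iU_i|}{\pi\int_0^{2\pi}\|\dot\xi\|^2dt}.\tag{15}$$
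For the strokes (11), formula (12) shows that
$$\lim_{\varepsilon\to0}\mathcal E_0=\min_i(p^\circ_{i+1}-p^\circ_i)\,\frac{\big|\sum_{i,k}b_i(c^{(k)})\big|}{\pi\sum_kk\|c^{(k)}\|^2}.\tag{16}$$

We use Hilbert's inequality in the form proved by Montgomery and Vaughan [15]: if $\eta_{i+1}-\eta_i\ge1$ for all $i$, then the Euclidean operator norm of $H(\eta)$ is at most $\pi$.

**Theorem 6 (Speed limit).** *For fixed $N\ge2$ and $\lambda\in(0,1)$, the supremum of $\mathcal E_0$ over all strokes is*
$$\mathcal E_N^*=\frac1\pi\sup\big\{X\cdot H(\eta)Y:\ X,Y\in\mathbb R^N,\ \|X\|=\|Y\|=1,\ \eta_{i+1}-\eta_i\ge1\big\}\le1.\tag{17}$$
*In particular, every stroke satisfies, as $a\to0$,*
$$V\le\big(1+O(1/\ell)\big)\frac E{8\pi\mu S}.$$

*Proof.* The norm $\|\cdot\|$ dominates the Euclidean norm, so Hilbert's inequality gives $\mathcal E_N^*\le1$. By (9),
$$\sum_iU_i=-\frac12\int_{-1}^1\Big(\oint_{\eta(s,\cdot)}\omega\Big)ds,\qquad\omega=\sum_{i\ne j}\ln|\eta_i-\eta_j|\,d\eta_j .$$
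The differential of this form is
$$d\omega=\sum_{i\ne j}\frac{d\eta_i\wedge d\eta_j}{\eta_i-\eta_j},\qquad\text{that is,}\qquad d\omega(X,Y)=2X\cdot H(\eta)Y .$$
On the convex set $\mathcal C=\{\eta:\eta_{i+1}-\eta_i\ge g\text{ for all }i\}$ we therefore have
$$|d\omega(X,Y)|\le\frac{\pi\mathcal E_N^*}g\big(\|X\|^2+\|Y\|^2\big).$$

Fix $s$, and let $\Phi$ be the harmonic extension of the loop $\eta(s,\cdot)$ to the unit disk. It takes values in $\mathcal C$ by the maximum principle. Apply Stokes' formula on smaller disks and pass to the limit, which is allowed because their boundary loops converge in $H^1$. Writing $\hat\eta_k$ for the Fourier coefficients of the loop, we get
$$\Big|\oint\omega\Big|\le\frac{\pi\mathcal E_N^*}g\int\|\nabla\Phi\|^2=\frac{\pi\mathcal E_N^*}g\,2\pi\sum_{k\in\mathbb Z}|k|\,\|\hat\eta_k\|^2\le\frac{\pi\mathcal E_N^*}g\,\chi(s)^2\int_0^{2\pi}\|\dot\xi\|^2dt .$$
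Integrating in $s$ and using (15) gives $\mathcal E_0\le\mathcal E_N^*$.

Conversely, given $X,Y,\eta$ as in (17), take $p^\circ=\eta$ and the single harmonic $c^{(1)}=X-\mathrm iY$. Then $\sum_ib_i(c^{(1)})=2X\cdot HY$ and $\|c^{(1)}\|^2=2$, so the limit (16) is at least $|X\cdot HY|/\pi$. ∎

## VI. Dependence on the number of scallops

### A. The cases $N=2$ and $N=3$

The norm $\|\cdot\|$ has Gram matrix $I+\beta\mathbf 1\mathbf 1^\top$, where $\mathbf 1=(1,\dots,1)$. Its determinant is $1+N\beta$. For $N=2$ and unit gap, $X\cdot HY=-\det(X,Y)$, whose maximum is $(1+2\beta)^{-1/2}$.

For $N=3$ and gaps $g_1,g_2$, we have $X\cdot HY=-\det(n,X,Y)$ with $n=\big(\frac1{g_2},-\frac1{g_1+g_2},\frac1{g_1}\big)$. The maximum over $X,Y$ is $\|n\|(1+3\beta)^{-1/2}$, which decreases in each gap. Consequently
$$\mathcal E_2^*=\frac1\pi\sqrt{\frac{1-\lambda}{1+\lambda}},\qquad\mathcal E_3^*=\frac3{2\pi\sqrt{1+2\lambda}} .$$
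As $\lambda\to1$ the best efficiency of a pair tends to zero, in keeping with the remark in [4] that two touching scallops act as one. For three scallops it tends to $\sqrt3/(2\pi)$.

### B. The limit $N\to\infty$

When $N\ge3$ the displacements $U_i$ need not be equal, so an efficient stroke might pull the raft apart. We show that this can be prevented at a negligible cost.

**Theorem 7 (Sharpness).** *Let $\lambda\in(0,1)$ and $\kappa>0$. For every sufficiently large $N$, and then for every sufficiently small $a$, there is a stroke with $\mathcal E>1-\kappa$ whose exact effect in the Stokes flow is a rigid translation of the raft. Moreover, $\mathcal E_N^*\to1$ as $N\to\infty$.*

*Proof.* Take $x^\circ=r^\circ=0$ and $p_j^\circ=j$. Fix an integer $M\ge3$ with $2/M<\kappa/2$, and put $\phi=2\pi/M$ and $n_j=\min\{j,N+1-j\}$. We assume $N\ge4M$. Constants with subscript $M$ depend only on $M$ and $\lambda$.

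*The first harmonic.* Let
$$c_j=\tau_je^{\mathrm ij\phi},\qquad\tau_j=\min\{1,n_j/M\}.$$
The sequence $\tau$ is the average of the indicator functions of the intervals $[1+n,\,N-M+1+n]$, for $0\le n<M$. Hence $\sum_jc_j=0$ and $\|c\|^2\le N$. We claim that
$$b_i(c)=\tau_i\sum_{j\ne i}\tau_j\frac{\sin((i-j)\phi)}{i-j}=\pi-\phi+O_M(n_i^{-2}).\tag{18}$$
For $n_i<2M$ this holds because the partial sums of $\sum_k\sin(k\phi)/k$ are bounded. For $n_i\ge2M$, compare with $\sum_{k\ne0}\sin(k\phi)/k=\pi-\phi$. The part missing on the left is the average, over $i-M<n\le i$, of
$$\sum_{k\ge n}\frac{\sin k\phi}k=\frac{\cos((n-\frac12)\phi)}{2n\sin(\phi/2)}+O_M(n^{-2}),$$
where we have summed by parts twice. Replacing $1/n$ by $1/i$ costs $O_M(i^{-2})$, and the cosines then average to zero. The right end is treated in the same way, which proves (18).

*Corrections.* Let $0<k-j\le2$ and $t\in\mathbb R$. Consider the vector $c'$ whose only nonzero entries are $c'_j=\sqrt{(k-j)|t|}$ and $c'_k=\mathrm i\operatorname{sgn}(t)\,c'_j$. It depends continuously on $t$ and satisfies
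$$b(c')=t(\mathbf e_j+\mathbf e_k),\qquad\|c'\|^2\le4(1+\beta)|t|,$$
where $\mathbf e_j$ are the coordinate vectors of $\mathbb R^N$. If $\{i,j,k\}$ is a set of three consecutive indices, then
$$2\mathbf e_i=(\mathbf e_i+\mathbf e_j)+(\mathbf e_i+\mathbf e_k)-(\mathbf e_j+\mathbf e_k).$$
Three such vectors, placed on different harmonics, thus produce any multiple of $\mathbf e_i$. At most two indices share the same $n_i$, so we can reserve for each $i$ three harmonics of its own in $[6n_i-4,\,6n_i+1]$. With $c^{(1)}=c$, we obtain strokes (11), depending continuously on $\alpha\in\mathbb R^N$, such that
$$\sum_kb(c^{(k)})=b(c)+\alpha,\qquad\sum_kk\|c^{(k)}\|^2\le N+C_M\sum_in_i|\alpha_i|.$$

Let $\alpha^*=(\pi-\phi)\mathbf 1-b(c)$, and let $\mathcal B$ be the closed Euclidean ball of radius $N^{-2}$ around it. By (18), $\sum_in_i|\alpha_i|\le C_M\ln N$ on $\mathcal B$. The limit (16) is therefore at least
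$$\frac{N(\pi-\phi)-1}{\pi(N+C_M\ln N)},$$
which exceeds $1-\kappa/2$ for large $N$. Together with Theorem 6, this shows that $\mathcal E_N^*\to1$.

*Exact formation.* Fix such an $N$. By Theorem 4 and (12), the exact displacement $\Delta p$ defines a continuous map
$$\Psi(\alpha)=-\frac{12\ell_*}{\pi\varepsilon^2}\,\Delta p-b(c)=\alpha+O(\varepsilon)+O\Big(\frac1{\varepsilon^2\ell}\Big),$$
with errors uniform on $\mathcal B$. Choose first $\varepsilon$ and then $a$ so small that $|\Psi(\alpha)-\alpha|\le N^{-2}$ and $\mathcal E>1-\kappa$ on $\mathcal B$. By Brouwer's theorem, $\alpha\mapsto\alpha^*+\alpha-\Psi(\alpha)$ has a fixed point in $\mathcal B$. There $\Psi(\alpha)=\alpha^*$, so $\Delta p$ is a multiple of $\mathbf 1$. Finally, $\Delta x=\Delta r=0$ by symmetry. ∎

### C. The optimal phase lag

The direct extension of the stroke of [4] is the uniform wave $q_j=\varepsilon\cos(t+j\phi)$, with $x^\circ=r^\circ=0$ and $p_j^\circ=j$. It has the form (11), with the single harmonic
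$$c_j=e^{\mathrm ij\phi}-\vartheta\,\mathfrak m,\qquad\vartheta=\frac{N\beta}{1+N\beta},\qquad\mathfrak m=\frac1N\sum_je^{\mathrm ij\phi}.$$
By (12), the mean of the $U_i$ is $-\frac{\pi\varepsilon^2}{12}S_N(\phi)+O(\varepsilon^3)$, where
$$S_N(\phi)=\frac1N\sum_ib_i(c)=2\sum_{k=1}^{N-1}\Big(1-\frac kN\Big)\frac{\sin k\phi}k-\frac{2\vartheta}N\operatorname{Im}\Big(\bar{\mathfrak m}\sum_je^{\mathrm ij\phi}(H\mathbf 1)_j\Big).\tag{19}$$
For a pair, $S_2=\frac{1-\lambda}{1+\lambda}\sin\phi$.

**Theorem 8 (Phase lag).** *Fix $\lambda\in(0,1)$, and let $\phi_N$ maximize $|S_N|$ on $[0,\pi]$. Then, as $N\to\infty$,*
$$\phi_N\sim\sqrt{2/N},\qquad\pi-S_N(\phi_N)\sim\sqrt{8/N}.$$

*Proof.* Suppose first that $N\phi\ge2$. The first term in (19) vanishes at $\pi$ and has derivative $\frac{1-\cos N\phi}{2N\sin^2(\phi/2)}-1$. By the second mean value theorem, it equals $\pi-\phi-N^{-1}\cot(\phi/2)+O((N\phi)^{-2})$.

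For the second term, $|\mathfrak m|\le\pi/(N\phi)$. The sequence $(H\mathbf 1)_j$ is a difference of harmonic numbers. It is monotone, and its modulus is at most $\ln(N/n_j)+C$. We estimate the terms with $n_j\le1/\phi$ directly and the others by summation by parts. This bounds the sum over $j$ by $C\ln(N\phi)/\phi$. Thus, with an absolute constant in the error,
$$S_N(\phi)=\pi-\phi-\frac{\cot(\phi/2)}N+O\Big(\frac{\ln(N\phi)}{(N\phi)^2}\Big).\tag{20}$$
Taking $\phi=\sqrt{2/N}$ gives
$$|S_N(\phi_N)|\ge\pi-(1+o(1))\sqrt{8/N}.\tag{21}$$

Next we show that $N\phi_N\to\infty$. Otherwise $N\phi_N$ tends to a finite $k$ along a subsequence. Put $c(x)=e^{\mathrm ikx}-\int_0^1e^{\mathrm iky}dy$ on $[0,1]$, and $c=0$ elsewhere. Since $\vartheta\to1$, the Riemann sums $S_N(\phi_N)$ converge to
$$\int_0^1\!\!\int_0^1\frac{\operatorname{Im}\big(c(x)\overline{c(y)}\big)}{x-y}\,dx\,dy,$$
whose integrand is smooth. By Plancherel's theorem, this is $\pi$ times the difference of the squared $L^2$ norms of the positive and negative frequency parts of $c$. The Fourier transform of $c$ is entire, so either $c=0$ or both parts are nonzero. As $\|c\|_{L^2}\le1$, the limit has modulus less than $\pi$, contradicting (21).

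Now (20) and (21) imply that $\phi_N\to0$, that $S_N(\phi_N)>0$, and that
$$\pi-S_N(\phi_N)=\phi_N+\frac{2+o(1)}{N\phi_N}\le(1+o(1))\sqrt{8/N}.$$
Both claims follow, because $t+1/t\ge2$ for $t>0$, with equality only at $t=1$. ∎

## VII. Conclusions

We have derived from the Stokes equations the leading motion of thin, coplanar scallops whose deflections are of the order of their gaps. The constant part of their interaction produces no displacement at this order. The variation of the gaps does, and the resulting motion is bounded by Hilbert's inequality. The constant $\pi$ in that inequality corresponds exactly to the efficiency of Taylor's sheet. A pair remains below $1/\pi$ of that value. A large raft can approach it while keeping its formation, although its members are not connected and none of them can swim alone.

Our error estimates are not uniform in $N$, so the results do not describe the limit $N\to\infty$ at a fixed radius. That limit, as well as large deflections and bundles that are not coplanar, is left open.
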